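# On Inverting the Bias of Decision-Directed Estimates in Counting-Rule Fusion

Claude

*Autonomous unpublished manuscript*

A fusion center without training data can score each local detector against the center's own decision. The resulting decision-directed estimates of the prior and of the error probabilities are biased. We ask whether they nevertheless determine the true values. We consider $N\ge3$ conditionally independent binary detectors, each imperfect but better than chance, scored against a fixed $L$-out-of-$N$ rule with $2\le L\le N-1$. If the prior is known, we prove that the limiting estimates determine all $2N$ error probabilities. If it is unknown, the map from true to apparent values has a nonsingular Jacobian everywhere, so there are at most finitely many solutions. The solution is unique if $L=2$ or $L=N-1$, if the observed vote margins exceed an explicit threshold of order $\sqrt{N\log N}$, or if the detectors are known to be symmetric. Uniqueness in the remaining cases is left open. The main step identifies the decision-directed statistics with the gradient of a function whose Hessian always has two positive and $N-1$ negative eigenvalues. An example shows that local invertibility can fail for a weighted vote.

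## I. INTRODUCTION

In a parallel distributed detection system, $N$ detectors send binary decisions $u_1,\dots,u_N$ to a fusion center, which must choose between hypotheses $H_0$ and $H_1$ with priors $P_0$ and $P_1=1-P_0$. We assume that the decisions are independent given the hypothesis. The minimum error fusion rule is then a weighted vote [5]. Its weights depend on

$$\theta=(P_1;\ P_i^f,P_i^m,\ i=1,\dots,N),\qquad P_i^f=\Pr(u_i=1\mid H_0),\quad P_i^m=\Pr(u_i=0\mid H_1).$$

Throughout, $\theta$ lies in the open set $\Theta$ defined by

$$0<P_1<1,\qquad P_i^f>0,\qquad P_i^m>0,\qquad P_i^f+P_i^m<1. \tag{1}$$

Two approaches have been used to learn $\theta$ without training data. Decision-directed methods treat the center's decision as the truth and count how often each detector agrees with it. They are biased, and Naim and Kam [15] and Ansari et al. [2] proposed ways of reducing the bias. Mirjalily, Luo, Davidson, and Bossé [14] avoided the center's decision altogether. They solved explicitly for $\theta$ from the joint distribution of three detectors, and handled further detectors through pairwise coincidence rates.

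Later work has largely followed the second approach. The model is that of Dawid and Skene [7], and it can be identified from the joint distribution or from low-order moments [1, 6, 9, 12, 19]. For symmetric detectors, average pairwise agreement rates suffice [3]. The first approach is known in medical statistics as the use of a composite reference standard, and its bias is well documented [17]. The classical correction [8] requires a reference of known accuracy that is conditionally independent of the test being scored. Neither condition holds for a vote in which that test takes part.

The method of [14] maintains $2N+1$ running averages, and so does a decision-directed method. This raises a question that we have not found in the literature: *are the decision-directed averages merely biased, or have they lost information about $\theta$?* We study it for the counting rule

$$u_0=\begin{cases}1,&S\ge L\\0,&S<L,\end{cases}\qquad S=u_1+\dots+u_N, \tag{2}$$

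which includes the majority vote. The rule (2) is held fixed. We do not analyze the feedback that arises in [2, 15] when the reference decision is itself adapted.

For $2\le L\le N-1$, we show that no information is lost if the prior is known, and that none is lost locally if it is unknown. We also give three conditions for global uniqueness with an unknown prior. The uniqueness assertion of the three-detector theorem in [14], restricted to $\Theta$, is the case $N=3$, $L=2$. For larger $N$, the averages do not include the coincidence rates on which moment methods rely, and a different argument is needed. Ours uses the Lorentzian polynomials of Brändén and Huh [4].

The invertibility results are stated in Section II. In Section III we turn them into an adaptive algorithm, and in Section IV we compare it with other estimators. Section V lists open questions. Proofs are in the appendices.

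## II. INVERSION OF THE AGREEMENT TABLE

### A. An Invertibility Result for a Known Prior

Define the *agreement table* $T(\theta)$ to be the $2N+1$ numbers

$$\gamma_i=\Pr(u_i=1),\qquad \beta_0=\Pr(u_0=1),\qquad \beta_i=\Pr(u_0=1,\ u_i=1),\qquad i=1,\dots,N. \tag{3}$$

The decision-directed estimates of $P_1$, $P_i^f$, and $P_i^m$ converge to

$$\beta_0,\qquad \frac{\gamma_i-\beta_i}{1-\beta_0},\qquad 1-\frac{\beta_i}{\beta_0},$$

respectively. These limits carry the same information as the table. Hence the bias can be removed exactly if and only if $T$ can be inverted.

When $N=3$ and $L=2$, the table is equivalent to the joint distribution of the decisions. For example, the patterns $100$, $011$, and $111$ have probabilities $\gamma_1-\beta_1$, $\beta_0-\beta_1$, and $\beta_1+\beta_2+\beta_3-2\beta_0$. In general, the table compresses $2^N-1$ probabilities into $2N+1$.

**THEOREM 1** *Let $2\le L\le N-1$. If $\theta,\theta'\in\Theta$ have the same prior and the same agreement table, then $\theta=\theta'$.*

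No accuracy is required of the reference decision. The detectors may be arbitrarily weak and unequal, and $L$ may be badly matched to them.

### B. The Case of an Unknown Prior

When $P_1$ is unknown, the table gives exactly as many equations as there are unknowns. The next result shows that this system never degenerates.

**THEOREM 2** *Let $2\le L\le N-1$. The Jacobian of $T$ is nonsingular at every point of $\Theta$. Each agreement table is produced by at most finitely many points of $\Theta$, and these have distinct priors.*

Theorem 2 has a consequence for tracking. Two continuous paths in $\Theta$ that start together and have the same table at all times must coincide, because the set of times at which they agree is both open and closed. Thus, once $\theta$ is known, the tables determine any continuous drift within $\Theta$.

To state the global result, we introduce the mean vote counts

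$$\mu_1=E(S\mid u_0=1)=\frac{\sum_{i=1}^N\beta_i}{\beta_0},\qquad \mu_0=E(S\mid u_0=0)=\frac{\sum_{i=1}^N(\gamma_i-\beta_i)}{1-\beta_0},$$

which can be read from the table, and the constant

$$c_N=\tfrac12\sqrt N+\sqrt{\tfrac N2\ln(8N+4)}.$$

**THEOREM 3** *Let $2\le L\le N-1$, and let $\theta,\theta'\in\Theta$ have the same agreement table. Then $\theta=\theta'$ if any one of the following holds:*

*a) $L=2$ or $L=N-1$;*

*b) $\mu_1\ge L+c_N$ and $\mu_0\le L-1-c_N$;*

*c) both $\theta$ and $\theta'$ describe symmetric detectors, that is, $P_i^f=P_i^m$ for every $i$.*

Part a) covers every admissible $L$ when $N\le4$. Part b) is a certificate that depends only on the table, and it excludes every competitor in $\Theta$, however inaccurate. For a fixed prior, it holds for all large $N$ if the average detection probability exceeds $L/N$, and the average false alarm probability falls below $L/N$, by fixed amounts.

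We have not proved uniqueness when $3\le L\le N-2$, the prior is unknown, and neither b) nor c) applies. We know of no counterexample.

### C. The Role of the Counting Rule

The AND and OR rules must be excluded. If $L=N$, then $\beta_i=\beta_0$ for all $i$. The table then has at most $N+1$ free entries, which cannot determine $2N$ error probabilities. The case $L=1$ is symmetric.

Theorem 2 does not extend to all weighted votes. Let $N=4$, and let $u_0=1$ if and only if $2u_1+u_2+u_3+u_4\ge3$. Put $\xi=\sqrt{P_0/P_1}$ under $H_1$ and $\xi=-\sqrt{P_1/P_0}$ under $H_0$, so that $E\xi=0$. For $1/5\le P_1\le4/5$ and $c=0.1$, let

$$\Pr(u_1=1\mid\xi)=\tfrac12(1+c\xi),\qquad \Pr(u_j=1\mid\xi)=\tfrac12(1+3c\xi),\quad j=2,3,4.$$

This defines a curve in $\Theta$ on which every $\gamma_i=1/2$. The remaining entries of the table are

$$\beta_1=\tfrac12-\Pr(1000),\qquad \beta_0=\beta_1+\Pr(0111),\qquad \beta_j=\Pr(u_1=u_j=1)+\Pr(0111).$$

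Replacing $P_1$ by $1-P_1$ has the same effect on the distribution as complementing all four decisions. This preserves $\Pr(u_1=u_j=1)$ and exchanges $\Pr(1000)$ with $\Pr(0111)$. But

$$16\,[\Pr(1000)-\Pr(0111)]=E\left[(1+c\xi)(1-3c\xi)^3-(1-c\xi)(1+3c\xi)^3\right]=-16c\,E\xi=0.$$

Hence the priors $P_1$ and $1-P_1$ give the same table, and $T$ is not even locally invertible at $P_1=1/2$.

## III. AN ADAPTIVE FUSION ALGORITHM

Let $K\subset\Theta$ be a compact set known to contain $\theta$. It may encode a known prior or the symmetry of the detectors.

**Corrected Decision-Directed Algorithm**

*Initial Step:* Choose $L$ with $2\le L\le N-1$.

*Iterations:*

a) At time $k$, compute $u_0$ from (2). Update the running averages $\hat T^k$ of $u_i$, $u_0$, and $u_0u_i$.

b) Let $\hat\theta^k$ be a measurably chosen minimizer of $\|T(\theta')-\hat T^k\|$ over $\theta'\in K$.

c) Make the final decision with the weighted vote of [5], using $\hat\theta^k$. This decision is not fed back to step a).

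In the cases left open by Theorems 1 and 3, we append to $T$ the means of $u_1u_2$, $u_1u_3$, $u_2u_3$, and $u_1u_2u_3$. Together with $\gamma_1,\gamma_2,\gamma_3$, these determine $P_1$ by [14, Theorem 1]. By our Theorem 1, the augmented table then determines $\theta$ for every $2\le L\le N-1$.

**THEOREM 4** *Let $2\le L\le N-1$, and let the pairs (hypothesis, local decisions) be independent and identically distributed over time. Suppose that $\theta$ is the only point of $K$ that produces its table (or its augmented table, if that is used). Then $\hat\theta^k\to\theta$ with probability one, and $E\|\hat\theta^k-\theta\|^2=O(1/k)$.*

The storage requirement is $O(N)$ and does not grow with $k$. We make no claim about the cost of the minimization in step b).

## IV. COMPARISON WITH EXISTING METHODS

Theorem 4 gives the asymptotic unbiasedness and the rate obtained in [14], using statistics that are biased when taken at face value. One reason to use these statistics is that they involve all the detectors, whereas the estimate of $P_1$ in [14] uses only three and does not improve as others are added.

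To quantify this, we compare with a *trained* center that is told the true hypothesis. Let $h$ be the indicator of $H_1$, let $\bar u=(1,u_1,\dots,u_N)$, and put

$$A=E(h\bar u)=P_1\,(1,\ 1-P_1^m,\dots,1-P_N^m). \tag{4}$$

The pair $(\gamma,A)$ is a smooth coordinate system on $\Theta$. The trained center estimates $\gamma$ by the same averages as in step a), and estimates $A$ by the average $\tilde A^k$ of $h\bar u$. Let $\hat A^k$ be the value of $A$ at $\hat\theta^k$.

**THEOREM 5** *In Theorem 4, suppose that the unaugmented table is used, that $\theta$ is interior to $K$, and that*

$$\eta:=\max\{\Pr(S\le L\mid H_1),\ \Pr(S\ge L-1\mid H_0)\}\le\frac1{8N+4}.$$

*Then $\sqrt k\,(\hat A^k-\tilde A^k)$ converges in distribution to a centered Gaussian vector, each of whose coordinates has variance at most $8\eta+8(2N+1)^2\eta^2$.*

Suppose that the average detection probability is at least $L/N+\epsilon$ and the average false alarm probability is at most $(L-1)/N-\epsilon$. Then $\eta\le e^{-2\epsilon^2N}$ by Hoeffding's inequality [10]. The asymptotic variance of the difference between the blind and trained estimates is therefore exponentially small in $N$.

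We do not claim an improvement on maximum likelihood. The point is that an agreement table can be corrected to nearly trained accuracy after the individual decisions have been discarded.

## V. CONCLUDING REMARKS

For a counting rule other than AND or OR, the bias of the decision-directed estimates is always locally invertible on $\Theta$. It is globally invertible when the prior is known, and under each condition of Theorem 3. Three questions remain.

1) *Uniqueness for an Unknown Prior:* Is $T$ one-to-one on $\Theta$ for all $2\le L\le N-1$? The first open case is the majority of five detectors.

2) *Other Reference Rules:* Which weighted votes satisfy Theorem 2? The example in Section IIC gives the largest weight to the weakest detector, so it does not settle the case of optimal weights.

3) *Computation:* Can step b) be replaced by a recursion that converges from every starting point?

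## APPENDIX A: THE TABLE AS A GRADIENT

Throughout the appendices, $2\le L\le N-1$. Write $p_i=1-P_i^m$, $q_i=P_i^f$, and $d=p-q$, so that (1) gives $0<q_i<p_i<1$. For $r\in[0,1]^N$, let $E_r$ and $\Pr_r$ refer to independent decisions with means $r_i$. A subscript such as $S_{-ij}$ means that the listed detectors are omitted from the count. For a symmetric matrix $M$, we write $M(x,x')=x^TMx'$.

Define the multi-affine polynomial

$$\Gamma(r)=\tfrac12E_r\left[(S-L+1)(S-L)\,u_0\right].$$

Taking successive differences in $S$ gives, for distinct $i,j,m$,

$$\partial_i\Gamma=E_r(S_{-i}-L+1)_+,\qquad \partial_i\partial_j\Gamma=\Pr\nolimits_r(S_{-ij}\ge L-1),\qquad \partial_i\partial_j\partial_m\Gamma=\Pr\nolimits_r(S_{-ijm}=L-2). \tag{5}$$

Checking the cases $S\ge L$ and $S<L$ shows that $(S_{-i}-L+1)_+=(S-L+1-u_i)u_0$. Since $u_i$ is independent of $S_{-i}$, it follows that $r\cdot\nabla\Gamma=E_r[S(S-L)u_0]$. Hence

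$$\partial_i\Gamma=E_r[(S-L+1-u_i)u_0],\qquad 2\Gamma-r\cdot\nabla\Gamma=-(L-1)E_r[(S-L)u_0]. \tag{6}$$

Extend $\Gamma$ homogeneously by $G(m_0,m)=m_0^2\,\Gamma(m/m_0)$. At the point $m_0(1,r)$, the gradient of $G$ is $m_0(2\Gamma-r\cdot\nabla\Gamma,\ \nabla\Gamma)$. Let $A=P_1(1,p)$ as in (4), let $B=P_0(1,q)=(1,\gamma)-A$, and set

$$y=\nabla G(A)+\nabla G(B). \tag{7}$$

By (6), $y=Q_0\beta$, where $\beta=(\beta_0,\dots,\beta_N)$ and

$$Q_0=\begin{pmatrix}L(L-1)&-(L-1)\mathbf 1^T\\-(L-1)\mathbf 1&\mathbf 1\mathbf 1^T-I\end{pmatrix},\qquad \det Q_0=(-1)^{N-1}(L-1)(N-L)\ne0.$$

Thus the table is linearly equivalent to $(\gamma,y)$.

For fixed $\gamma$, the vector $A$ ranges over the convex open set

$$\mathcal A_\gamma=\{A:\ 0<A_0<1,\ \ \gamma_iA_0<A_i<\min(A_0,\gamma_i),\ \ i=1,\dots,N\}.$$

On this set, $y$ is the gradient of $G(A)-G((1,\gamma)-A)$. Its Jacobian is the symmetric matrix

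$$Q=\nabla^2G(1,p)-\nabla^2G(1,q).$$

Let $R$ be the block of $Q$ with indices $1,\dots,N$. By (5), $R_{ii}=0$ and

$$R_{ij}=\Pr\nolimits_p(S_{-ij}\ge L-1)-\Pr\nolimits_q(S_{-ij}\ge L-1),\qquad i\ne j. \tag{8}$$

**LEMMA 1** *The form $Q$ is positive definite on the plane spanned by $(1,p)$ and $(1,q)$.*

*Proof:* Let $X=(s,z)$ with $z\in\mathbb R^N$. Expanding $G((1,r)+\varepsilon X)$ to second order in $\varepsilon$ gives

$$\nabla^2G(1,r)(X,X)=2s^2\Gamma+2s\nabla\Gamma\cdot(z-sr)+\nabla^2\Gamma(z-sr,\ z-sr).$$

Differentiate this along $r_t=q+td$. All terms cancel except the one containing the third derivative, so

$$Q(X,X)=\int_0^1\nabla^3\Gamma(r_t)(d,\ z-sr_t,\ z-sr_t)\,dt.$$

On the stated plane, $z=sq+\lambda d$ for some $\lambda$, and the integrand is $(\lambda-st)^2\,\nabla^3\Gamma(r_t)(d,d,d)$. The last factor is positive by (5), because $0\le L-2\le N-3$. ∎

**LEMMA 2** *The off-diagonal entries of $R$ are positive, and $R$ has one positive and $N-1$ negative eigenvalues.*

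*Proof:* We use three published facts about the class of homogeneous polynomials called Lorentzian.

- A product of linear forms with nonnegative coefficients is Lorentzian [4, Proposition 2.2].
- Deleting all monomials whose degree in a given variable exceeds a given bound preserves the class [16, Proposition 3.3].
- Partial derivatives preserve the class, and the Hessian of a member has at most one positive eigenvalue on the positive orthant [4, Sects. 2.1 and 2.2]. By continuity, this also holds on the closed orthant.

Let $F(z,x,v,w)$ consist of the monomials of

$$\prod_{m=1}^N\bigl(z_m+d_mx+(1-p_m)v+q_mw\bigr)$$

that have degree at most $L-2$ in $w$ and at most $N-L-1$ in $v$. Then $F$ is Lorentzian. Let $o$ be the point $z=0$, $x=v=w=1$.

Couple the two hypotheses so that, independently for each $m$, detector $m$ reports $1$ under both with probability $q_m$, under $H_1$ only with probability $d_m$, and under neither with probability $1-p_m$. For $i\ne j$, the number $\partial_{z_i}\partial_{z_j}F(o)$ is the probability that $S_{-ij}\le L-2$ under $H_0$ and $S_{-ij}\ge L-1$ under $H_1$. This equals (8). It is positive, because it includes the term $\prod_{m\ne i,j}d_m$.

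Thus $R$ is a principal submatrix of the Hessian of $F$ at $o$, and $R(\mathbf 1,\mathbf 1)>0$. So $R$ has exactly one positive eigenvalue.

It remains to show that $R$ is nonsingular. We adapt the inductive argument used for Hodge–Riemann and Alexandrov–Fenchel inequalities [4, 18]. It rests on the following observation.

(∗) *If $M$ has at most one positive eigenvalue, $M(e,e)>0$, and $M(e,\zeta)=0$, then $M(\zeta,\zeta)\le0$, with equality only if $M\zeta=0$.*

Indeed, $M$ is negative semidefinite on the $M$-orthogonal complement of $e$. In the case of equality, $\zeta$ is $M$-orthogonal to that complement as well as to $e$.

Suppose that $R\zeta=0$, and extend $\zeta$ by zeros in the coordinates $x,v,w$. Let $M_n$ be the Hessian of $\partial_x^nF$ at $o$. Applying (∗) with $e=(\mathbf 1,0,0,0)$ gives $M_0\zeta=0$.

Assume that $M_n\zeta=0$ for some $n\le N-3$. For $\nu\in\{x,v,w\}$, let $M^\nu$ be the Hessian of $\partial_\nu\partial_x^nF$ at $o$. Euler's identity gives

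$$M^x+M^v+M^w=(N-n-2)M_n,\qquad M^\nu(o,\zeta)=(N-n-2)(M_n\zeta)_\nu=0.$$

If the degree bound on $\nu$ is zero, then $M^\nu=0$. Otherwise $F$ contains the monomial $\nu x^{N-1}$ with a positive coefficient, and so $M^\nu(o,o)>0$. In either case $M^\nu(\zeta,\zeta)\le0$, using (∗) in the second. These three numbers sum to zero, so each is zero. Applying (∗) to $M^x=M_{n+1}$ gives $M_{n+1}\zeta=0$.

By induction, $M_{N-2}\zeta=0$. The $z$-block of $M_{N-2}$ is

$$(N-2)!\,\Bigl(\prod_md_m\Bigr)\,D^{-1}(\mathbf 1\mathbf 1^T-I)D^{-1},\qquad D=\operatorname{diag}(d),$$

which is nonsingular. Hence $\zeta=0$. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1:* The argument is a special case of the idea behind Inada's univalence theorem [11], and we give it in full.

Fix $\gamma$ and $A_0=P_1$. Then $a=(A_1,\dots,A_N)$ ranges over an open box, and the map $Y(a)=(y_1,\dots,y_N)$ has Jacobian $R$. Suppose that $Y(a)=Y(a')$ with $a\ne a'$. Put $X_1=(a'-a)_+$ and $X_2=(a-a')_+$, with positive parts taken coordinatewise.

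If $X_2=0$, then $Y(a')-Y(a)$ is an average of vectors $RX_1$. These are nonnegative and nonzero by Lemma 2, a contradiction. The case $X_1=0$ is the same.

Otherwise, for $0\le s,t\le1$, define

$$f_j(s,t)=X_j\cdot\bigl[Y(\min(a,a')+sX_1+tX_2)-Y(a)\bigr],\qquad j=1,2.$$

All these points lie in the box, and both functions vanish at $(0,1)$ and at $(1,0)$. The Jacobian of $(f_1,f_2)$ has entries $r_{jl}=R(X_j,X_l)\ge0$, and $r_{12}>0$.

The span of $X_1$ and $X_2$ is a plane containing a vector on which $R$ is positive. By Lemma 2, $R$ has one positive and one negative eigenvalue on this plane. Therefore $r_{12}^2>r_{11}r_{22}$.

Now $f_1$ is nondecreasing in $s$ and strictly increasing in $t$, and

$$f_1(s,0)\le f_1(1,0)=0=f_1(0,1)\le f_1(s,1).$$

Hence the equation $f_1=0$ defines a smooth function $t(s)\in[0,1]$ with $t(0)=1$ and $t(1)=0$. Along this curve,

$$\frac{d}{ds}f_2(s,t(s))=r_{12}-\frac{r_{11}r_{22}}{r_{12}}>0.$$

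This contradicts $f_2(0,1)=f_2(1,0)$. ∎

*Proof of Theorem 2:* By Lemma 1, $Q$ has at least two positive eigenvalues. By Lemma 2, it has at least $N-1$ negative ones. Since $Q$ has order $N+1$, it is nonsingular.

The Jacobian of $(\gamma,A)\mapsto(\gamma,y)$ is block triangular with diagonal blocks $I$ and $Q$, so the Jacobian of $T$ is nonsingular. The points with a given table thus form a discrete semialgebraic set, which is finite. Their priors are distinct by Theorem 1. ∎

## APPENDIX C: PROOF OF THEOREM 3

### Part a)

Complementing all decisions and exchanging the hypotheses turns $L=2$ into $L=N-1$, so we treat the latter. The table is then linearly equivalent to $\gamma$ together with

$$\rho=\Pr(S=N),\qquad \rho_i=\Pr(S_{-i}=N-1).$$

Indeed, by (5)–(7), $y_0=-(N-2)\rho$ and $y_i=\rho_i$. Put

$$\alpha=\ln(P_1/P_0),\qquad \tau_i=\ln(p_i/q_i),\qquad \sigma=\sum_i\tau_i,\qquad \phi(\lambda)=\ln(1+e^\lambda).$$

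For any set $U$ of detectors,

$$\Pr(u_j=1\text{ for all }j\in U)=\Bigl(\prod_{j\in U}q_j\Bigr)\exp\Bigl[\phi\Bigl(\alpha+\sum_{j\in U}\tau_j\Bigr)-\phi(\alpha)\Bigr].$$

The table therefore determines

$$b_0=\ln\frac{\rho}{\prod_j\gamma_j}=\phi(\alpha+\sigma)-\phi(\alpha)-\sum_j[\phi(\alpha+\tau_j)-\phi(\alpha)],$$

$$b_i=\ln\frac{\rho}{\gamma_i\rho_i}=\phi(\alpha+\sigma)+\phi(\alpha)-\phi(\alpha+\tau_i)-\phi(\alpha+\sigma-\tau_i).$$

The variables $(\gamma,\alpha,\tau)$ are smooth coordinates on $\Theta$. Every $(\alpha,\tau)$ in $\Omega=\mathbb R\times(0,\infty)^N$ occurs when $\gamma$ is small enough. By Theorem 2, the map $(\alpha,\tau)\mapsto b$ is thus a local diffeomorphism on all of $\Omega$. It suffices to show that it is one-to-one.

Define $U_i=b_0-b_i$ and $V_i=\sum_{j\ne i}b_j-b_0$, where $j$ runs over $1,\dots,N$. Then

$$U_i=\phi(\alpha+\sigma-\tau_i)-\phi(\alpha)-\sum_{j\ne i}[\phi(\alpha+\tau_j)-\phi(\alpha)]. \tag{9}$$

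Since $\phi(\lambda)=\lambda+\phi(-\lambda)$, the substitution $\alpha\mapsto-\alpha-\sigma$ fixes each $b_i$ with $i\ge1$ and sends $b_0$ to $\sum_{j\ge1}b_j-b_0$. Hence $V_i$ is given by (9) with $-\alpha-\sigma$ in place of $\alpha$.

By strict convexity of $\phi$ and $N\ge3$, the map takes values in the open convex set

$$\mathcal B=\{b:\ b_i>0,\ U_i>0,\ V_i>0,\ \ i=1,\dots,N\}.$$

We show that it is proper as a map into $\mathcal B$. Let $b$ range over a compact subset of $\mathcal B$, and label the detectors so that $\tau_1\ge\dots\ge\tau_N$. Since $0<\phi'<1$, we have $\tau_i\ge b_i$, so the $\tau_i$ are bounded away from zero.

By (9), $U_1\le\phi(\alpha+\sigma-\tau_1)$ and $V_1\le\phi(-\alpha-\tau_1)$. Thus, for some constant $C\ge0$,

$$\alpha+\sigma\ge\tau_1-C,\qquad -\alpha\ge\tau_1-C. \tag{10}$$

Using $\lambda_+\le\phi(\lambda)\le\lambda_++\ln2$, we obtain

$$b_2\ge\min(\alpha+\sigma,\ -\alpha,\ \tau_2,\ \sigma-\tau_2)-2\ln2\ \ge\ \tau_2-C-2\ln2.$$

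So $\tau_2$ is bounded, and hence so is $\sigma-\tau_1$. The first inequality in (10) now bounds $\alpha$ below. The second then bounds both $\alpha$ and $\tau_1$ above. This proves properness.

A proper local diffeomorphism into a connected manifold is a covering map. Since $\Omega$ is connected and $\mathcal B$ is simply connected, the map is a bijection. ∎

### Part b)

We first show that, for $r\in(0,1)^N$,

$$E_r(S\mid S\ge L)\le\max\Bigl(\sum_ir_i,\ L\Bigr)+\tfrac12\sqrt N. \tag{11}$$

Tilting the distribution by $\lambda^S$ with $\lambda>1$ preserves independence and does not decrease the left side. We may therefore assume that $\sum_ir_i\ge L$.

If a sum of independent Bernoulli variables has an integer mean, that integer is a median [13]. By monotonicity in $r$, it follows that $\omega=\Pr_r(S\ge L)\ge1/2$. The Cauchy–Schwarz inequality gives

$$E_r(S\mid S\ge L)-E_rS=\frac{\operatorname{Cov}_r(S,u_0)}{\omega}\le\sqrt{\operatorname{Var}_r(S)\,\frac{1-\omega}{\omega}}\le\tfrac12\sqrt N,$$

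which proves (11).

The mean $\mu_1$ is a weighted average of $E_p(S\mid S\ge L)$ and $E_q(S\mid S\ge L)$. Apply (11), and also its counterpart for $N-S$. We find that every parameter with the given table satisfies

$$\sum_ip_i\ge L+t_N,\qquad \sum_iq_i\le L-1-t_N,\qquad t_N=\sqrt{\tfrac N2\ln(8N+4)}. \tag{12}$$

These inequalities are linear in $A$ after clearing denominators, so they define a convex subset of $\mathcal A_\gamma$. On this subset, Hoeffding's inequality gives $\eta\le e^{-2t_N^2/N}=1/(8N+4)$, with $\eta$ as in Theorem 5.

Next write

$$\beta=A-g_1(A)+g_0(B),\qquad g_1(A)=P_1E_p[(1-u_0)\bar u],\qquad g_0(B)=P_0E_q[u_0\bar u]. \tag{13}$$

Let $\psi$ be a coordinate of $(1-u_0)\bar u$. The derivative of the corresponding coordinate of $g_1$ in the direction $(s,z)$ is

$$sE_p\psi+\sum_j(z_j-sp_j)\,E_p\bigl[\psi|_{u_j=1}-\psi|_{u_j=0}\bigr].$$

Each function inside an expectation is bounded by $1$ in absolute value and vanishes unless $S\le L$. The same argument applies to $g_0$ with the event $S\ge L-1$. In the operator norm induced by the maximum norm, we therefore have

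$$\|Dg_1\|\le(2N+1)\eta,\qquad \|Dg_0\|\le(2N+1)\eta. \tag{14}$$

On the convex set (12), these two norms sum to at most $1/2$. If $A$ and $A'$ give the same table, then (13) yields $\|A-A'\|_\infty\le\frac12\|A-A'\|_\infty$. Hence $A=A'$. ∎

### Part c)

For symmetric detectors, $\gamma-\frac12\mathbf 1=(P_1-\frac12)d$. If this vector is zero, both priors equal $1/2$ and Theorem 1 applies.

Otherwise $d$ and $d'$ are parallel. Then $A$ and $A'$ lie in the plane spanned by $(1,\gamma)$ and $(0,d)$. At every point of the segment joining them, this is the plane of Lemma 1. With $X=A'-A$, we get

$$0=X\cdot(y(A')-y(A))=\int_0^1Q_{A+tX}(X,X)\,dt,$$

which forces $X=0$. ∎

## APPENDIX D: PROOFS OF THEOREMS 4 AND 5

*Proof of Theorem 4:* By Theorem 2, the derivative of $T$ at $\theta$ is injective, with or without augmentation. Hence

$$\|\theta'-\theta\|\le C\,\|T(\theta')-T(\theta)\|$$

for $\theta'$ near $\theta$. By compactness and the uniqueness hypothesis, this holds on all of $K$ with a larger $C$. The minimizing property of $\hat\theta^k$ gives

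$$\|\hat\theta^k-\theta\|\le C\,\|T(\hat\theta^k)-T(\theta)\|\le2C\,\|\hat T^k-T(\theta)\|.$$

Both assertions follow, because $\hat T^k$ is an average of bounded, independent, identically distributed vectors with mean $T(\theta)$. ∎

*Proof of Theorem 5:* By Theorems 2 and 4, with probability one $\hat\theta^k$ is eventually the value at $\hat T^k$ of a smooth local inverse of $T$.

Let $J_1=Dg_1(A)$ and $J_0=Dg_0(B)$. Linearizing (13) gives

$$\delta\beta=(I-J_1-J_0)\,\delta A+J_0\,\delta(1,\gamma).$$

By the delta method, $\sqrt k(\hat A^k-\tilde A^k)$ is asymptotically centered Gaussian, with the covariance of

$$(I-J_1-J_0)^{-1}(u_0\bar u-J_0\bar u)-h\bar u=(I-J_1-J_0)^{-1}\bigl[(u_0-h)\bar u+hJ_1\bar u-(1-h)J_0\bar u\bigr].$$

The bounds (14) hold at every point of $\Theta$, so the inverse has norm at most $2$. Each coordinate of this vector is thus bounded in absolute value by $2[\,|u_0-h|+(2N+1)\eta\,]$. Since $\Pr(u_0\ne h)\le\eta$, its second moment is at most $8\eta+8(2N+1)^2\eta^2$. ∎
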